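\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\trueparagraph}[1]{\smallskip\noindent\textbf{#1}\ }
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\DD}{\mathrm{DD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The Submodularity Gap of a Metric Bounds the Randomized Competitive Ratio of Online Steiner Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Böhm, Byrka, Lewandowski and Marcinkowski used a hard instance of online Steiner Tree to show that the Steiner tree cost can be far from every submodular function. They asked whether bounds on this \emph{submodularity gap} can in turn give bounds on competitive ratios.

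We answer this question positively for Steiner Tree, on each finite metric separately. If the gap is at most $\lambda$ for every choice of the root, then some randomized online algorithm that knows the metric is $O(\lambda)$-competitive against an oblivious adversary. The linear dependence is optimal. We make no claim about running time. The proof determines the best randomized ratio of every finite metric, in the worst case over roots, up to an absolute constant: it is the depth of the deepest generalized diamond in the metric. The reverse implication fails, as there are metrics with constant competitive ratio and arbitrarily large gap.
\end{abstract}

\section{Introduction}

Fix a metric space and view the cost of an optimal Steiner tree as a function of the set of terminals. One may ask how closely a submodular function can approximate it. One may also ask how closely an algorithm can match it when the terminals arrive one at a time. The first question involves neither time nor algorithms. We show that a good answer to it nevertheless forces a good answer to the second.

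\subsection{Motivation}

Several problems in which requests are served in groups admit $O(\log\log n)$-approximations when the cost of a group is submodular~\cite{BO,Abbasi}. This led Böhm, Byrka, Lewandowski and Marcinkowski~\cite{BBLM} to look for submodular proxies for natural costs. For Steiner Tree on $n$ points they proved that the worst-case loss is $\Theta(\log n)$. Their lower bound uses the diamond graphs that Imase and Waxman~\cite{IW} had designed to defeat online algorithms.

It was left open whether this is a feature of one family of graphs or of the problem. The concluding section of~\cite{BBLM} asks whether one can argue in the other direction and bound competitive ratios through the submodularity gap.

No such implication holds for covering problems in general. Consider Set Cover on $2k^2$ elements, where every $k$-element set costs $1$. Covering a nonempty set $S$ costs $\lceil |S|/k\rceil$, which is within a factor $2$ of the submodular function $1+|S|/k$. Yet $k$ uniformly random requests force every online algorithm to buy $\Omega(k)$ sets in expectation, while one set suffices. A positive answer therefore has to use the geometry of the problem.

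\subsection{Formal statement}

Throughout, $(X,d)$ is a finite metric space with at least two points. All constants, including those in $O(\cdot)$, are absolute.

\trueparagraph{Steiner Tree.} For a root $o\in X$ and $S\subseteq X$, let $c_o(S)$ be the least length of a tree with vertices in $X$ that contains $S\cup\{o\}$.

\trueparagraph{Submodularity gap.} A function $g\colon 2^X\to\mathbb{R}$ is \emph{submodular} if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B$. As in~\cite{BBLM}, $\SG(c_o)$ is the least $\lambda$ for which some submodular $g$ satisfies $c_o\le g\le\lambda c_o$. We set
\[ \SG(X)=\max_{o\in X}\SG(c_o). \]
We may assume that $g$ is monotone, since $S\mapsto\min_{S'\supseteq S}g(S')$ is submodular and lies between $c_o$ and $g$.

\trueparagraph{Competitive ratio.} An online algorithm knows $X$ and $o$, and receives a sequence of requests from $X$. It must connect each request to $o$ on arrival by irrevocably buying edges, where the edge $xy$ costs $d(x,y)$. A randomized algorithm is \emph{$\kappa$-competitive} if, on every fixed sequence, its expected cost is at most $\kappa\,c_o(S)$, where $S$ is the set of requests. There is no additive term and no bound on running time. Let $\CR(X)$ be the maximum, over all roots, of the best achievable $\kappa$.

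\subsection{Relation with tree embeddings}

The known link between the two quantities is a common upper bound. On a tree the Steiner cost is submodular and the online problem is trivial. Hence an embedding of $X$ into random dominating trees with expected distortion $D$ gives both $\SG(X)=O(D)$ and $\CR(X)=O(D)$. The upper bound in~\cite{BBLM} is obtained in this way, with $D=O(\log |X|)$ from~\cite{FRT}.

This does not compare $\SG(X)$ with $\CR(X)$, and we know of no earlier result that does. A proxy built from a tree embedding comes with a rule for choosing edges. An arbitrary submodular proxy only assigns numbers to sets, and its marginal values need not pay for extending any particular tree. Submodularity at every root has also been studied, for its convex geometry, by Bryant and Tupper~\cite{BT}.

\subsection{Our results}

\begin{theorem}\label{thm:main}
Every finite metric satisfies $\CR(X)=O(\SG(X))$. That is, if the Steiner tree cost has submodularity gap at most $\lambda$ for every root, then for every root there is a randomized $O(\lambda)$-competitive online algorithm.
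\end{theorem}

Both quantities are $\Theta(k)$ on the diamond graph of depth $k$~\cite{IW,BBLM}, so the linear dependence is optimal. Read as a lower bound, the theorem says that \emph{every} hard metric for randomized online algorithms, such as the planar point sets of Alon and Azar~\cite{AA}, has a comparably large submodularity gap at some root.

We obtain Theorem~\ref{thm:main} by showing that diamonds are the only source of online hardness. Section~\ref{sec:depth} defines a purely geometric parameter, the \emph{diamond depth} $\DD(X)\ge1$.

\begin{theorem}\label{thm:depth}
Every finite metric satisfies $\DD(X)\le 35\min\{\SG(X),\CR(X)\}$ and $\CR(X)=O(\DD(X))$. In particular, $\CR(X)=\Theta(\DD(X))$.
\end{theorem}

The submodularity gap, in contrast, has other sources as well.

\begin{theorem}\label{thm:converse}
There are finite metrics with $\CR(X)=O(1)$ and $\SG(X)$ arbitrarily large.
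\end{theorem}

The proof of Theorem~\ref{thm:depth} has three steps. Section~\ref{sec:depth} extends the recurrence of~\cite{BBLM} from diamond graphs to generalized diamonds. Section~\ref{sec:chains} serves requests that lie along one path leading steadily away from a point. The algorithm guesses this path at random. If it guesses from the adversary's own distribution, then the true path and the guess play symmetric roles, and its failures form the two sides of a diamond. Section~\ref{sec:threads} splits an arbitrary request sequence, online, into such paths of total length $O(\OPT)$.

Two further ideas come from other areas. Characterizing an online problem by the depth of a binary tree goes back to Littlestone~\cite{Lit}, and its averaged form to Filmus, Hanneke, Mehalel and Moran~\cite{FHMM}. Charging balls in which a short connected set is not straight to the length of that set comes from the traveling salesman theorems of Jones~\cite{Jones} and Schul~\cite{Schul}. We use these ideas but none of the corresponding theorems.

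\section{Submodularity Gap and Diamond Depth}\label{sec:depth}

\trueparagraph{Notation.} We embed $X$ isometrically in the normed space $\ell_\infty^{|X|}$, write $d$ for its distance too, and draw edges as segments. Balls $B(x,t)$ are closed balls of this space. A tree that joins the center of a ball to a point outside it has length at least the radius inside the ball. So for pairwise disjoint balls $B(x_i,t_i)$ that are centered in $S$ and avoid $o$,
\begin{equation}\label{eq:packing}
c_o(S)\ge\sum_i t_i .
\end{equation}

\trueparagraph{Chains and links.} Fix a \emph{pole} $z\in X$ and let $f(x)=d(z,x)$. For distinct $x,y\in X$ write
\[ x\prec y \quad\text{if}\quad d(x,y)\le 4\bigl(f(y)-f(x)\bigr). \]
By the triangle inequality this is a partial order, and $z$ is its least element. We write $\prec_z$ when the pole matters.

A \emph{link} is a pair $G=(a,b)$ with $a\prec b$. Its \emph{width} is $|G|=f(b)-f(a)>0$. Two links are \emph{non-overlapping} if their open intervals $(f(a),f(b))$ are disjoint. A \emph{chain in $G$} is a set of points $a=x_0\prec x_1\prec\dots\prec x_m=b$. The path through such a chain has length at most $4|G|$. A link $H=(u,v)$ is \emph{detached} from a set $C$ if
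\[ d(u,C)\ge 24|H|. \]

\trueparagraph{Diamond depth.} We define a value $L(G)$ by induction on the width. For chains $C,C'$ in $G$, let
\[ M(C,C')=\max_{\cH}\sum_{H\in\cH}L(H). \]
Here $\cH$ ranges over the families, possibly empty, of non-overlapping links that have both ends in $C$ and are detached from $C'$. Then set
\begin{equation}\label{eq:L}
L(G)=|G|+\max_{C,C'}\frac{M(C,C')+M(C',C)}{2}.
\end{equation}
The induction is well founded. Indeed, $a\in C'$, so every $H=(u,v)\in\cH$ satisfies $24|H|\le d(u,a)\le4|G|$, that is, $|H|\le|G|/6$.

Informally, $C$ and $C'$ are the two sides of a diamond, and the construction continues inside those parts of either side that are far from the other. We define $\DD(X)$ as the maximum of $L(G)/|G|$ over all poles and links.

\subsection{Estimating the bound}

Fix a pole and a link $G=(a,b)$. For every link, fix a pair of chains attaining~\eqref{eq:L} and two families attaining $M(C,C')$ and $M(C',C)$. Call these its \emph{left} and \emph{right family}, and call their members its children. Unfolding the recursion from $G$ gives a finite rooted tree of links. Let $\cG_j$ be its nodes at depth $j$, let $w_j$ be their total width, and let $k$ be the largest depth. Then
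\begin{equation}\label{eq:unfold}
L(G)=|G|+\sum_{j=1}^k2^{-j}w_j .
\end{equation}
Let $t_j=c_a(Y_j)$, where $Y_j$ is the set of ends of the links in $\cG_j$.

\begin{lemma}\label{lem:spread}
For $1\le j\le k$ we have $t_j\ge\frac5{21}w_j$.
\end{lemma}
\begin{proof}
For a link $H=(u,v)$ let $B_H=B(u,5|H|)$, and call $\{p: f(u)<f(p)<f(v)\}$ its \emph{slab}. Let $H'=(u',v')$ be a child of $H$. We make three observations.
\begin{itemize}
\item $B_{H'}\subseteq B_H$, because $d(u,u')\le4|H|$ and $|H'|\le|H|/6$.
\item $B_{H'}$ lies in the slab of $H$. Both $u$ and $v$ are at distance at least $24|H'|$ from $u'$ and are comparable with it. So $f(u')-f(u)$ and $f(v)-f(u')$ are at least $6|H'|$.
\item If $H''=(u'',v'')$ is in the other family of $H$, then $B_{H'}\cap B_{H''}=\emptyset$, because $d(u',u'')\ge24\max\{|H'|,|H''|\}$.
\end{itemize}
Consider two nodes of $\cG_j$ that do not belong to the same family of the same parent. They descend from distinct children $H_1,H_2$ of their lowest common ancestor. If $H_1$ and $H_2$ are in different families, the balls of the two nodes are disjoint by the first and third observations. Otherwise the nodes are proper descendants of $H_1$ and $H_2$, and their balls lie in disjoint slabs.

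Within one family, select disjoint balls greedily by decreasing width. Charge every link of the family to a selected link $H=(u,v)$ that is at least as wide and whose ball meets its own. The links charged to $H$ are non-overlapping, and their intervals lie in $[f(u)-10|H|,\,f(u)+11|H|]$. Their total width is thus at most $21|H|$.

The selected balls are disjoint and have total radius at least $\frac5{21}w_j$. They lie in the slab of $G$, which avoids $a$, so~\eqref{eq:packing} applies.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\SG(c_a)\le\kappa$, or if there is a $\kappa$-competitive algorithm for the root $a$, then $L(G)\le35\kappa|G|$.
\end{lemma}
\begin{proof}
Let $\beta\in\{\text{left},\text{right}\}^i$. Start from $G$, and in step $s=1,\dots,i$ replace each current link by its family $\beta_s$. Let $S_\beta$ consist of the ends of all links encountered. This is a chain in $G$, so $c_a(S_\beta)\le4|G|$. The sets $S_\beta$ with $|\beta|=j$ together contain $Y_j$.

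In the first case let $F(\beta)=g(S_\beta)$, where $g$ is monotone and submodular with $c_a\le g\le\kappa c_a$. In the second case let $F(\beta)$ be the expected cost of the algorithm when $S_\beta$ is requested step by step, with a fixed order within each step. In both cases $F(\beta)\le4\kappa|G|$.

Write $\beta^-$ for $\beta$ without its last letter. Let $\Delta_0$ be the value of $F$ on the empty word, and let $\Delta_i\ge0$ be the average of $F(\beta)-F(\beta^-)$ over the words of length $i$. Then
\begin{equation}\label{eq:recurrence}
t_j\le\sum_{i=0}^j2^i\Delta_i .
\end{equation}
In the first case, add the sets $S_\beta$ in order of increasing $|\beta|$. By submodularity and monotonicity, each raises $g$ by at most $g(S_\beta)-g(S_{\beta^-})$. In the second case, fix the random bits and run the algorithm on all words of length $j$. The edges bought in these runs connect $Y_j$ to $a$, and runs with a common prefix buy the same edges on it. Taking expectations gives~\eqref{eq:recurrence}.

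Inequality~\eqref{eq:recurrence} is the recurrence derived in~\cite{BBLM} for diamond graphs. The sum $\sum_{i\le k}\Delta_i$ is the average of $F$ over the words of length $k$, and so
\[ \sum_{j=1}^k2^{-j}t_j\le2\sum_{i=0}^k\Delta_i\le8\kappa|G|. \]
By~\eqref{eq:unfold} and Lemma~\ref{lem:spread}, $L(G)\le(1+\frac{168}{5}\kappa)|G|$. This is at most $35\kappa|G|$, as $\kappa\ge1$.
\end{proof}

This proves the first inequality of Theorem~\ref{thm:depth}.

\section{Realising the Diamond Depth on Chains}\label{sec:chains}

We next show that $L(G)$ also bounds the online cost from above, provided the requests form a chain.

\begin{lemma}\label{lem:serve}
Let $G=(a,b)$ be a link. There is a randomized procedure $\mathrm{Serve}(G)$ that connects $b$ to $a$ and then connects each arriving request to $a$. On every fixed sequence of requests that together with $a,b$ form a chain in $G$, its expected cost is at most $40L(G)$.
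\end{lemma}
\begin{proof}
If $C$ and $C'$ are drawn independently from the same distribution on chains in $G$, then symmetry and~\eqref{eq:L} give $\E M(C,C')\le L(G)-|G|$. By the minimax theorem there is therefore a distribution $\pi_G$ such that
\begin{equation}\label{eq:minimax}
\E_{C'\sim\pi_G}M(C,C')\le L(G)-|G|\qquad\text{for every chain $C$ in $G$.}
\end{equation}

The procedure draws $C'\sim\pi_G$, buys the path through $C'$, and declares $G$ \emph{active}. When a new request $x$ satisfies $u\prec x\prec v$ for an active link $(u,v)$, it does the following.
\begin{enumerate}
\item It joins $x$ to the nearest point of $C'\cup\{u,v\}$.
\item It replaces $(u,v)$ by $(u,x)$ and $(x,v)$.
\item Each of these two links $H$ that is detached from $C'$ is handed to an independent call $\mathrm{Serve}(H)$, together with all future requests between its ends. A new link that is not detached becomes active.
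\end{enumerate}

We claim that the cost outside the recursive calls is at most $40|G|$. The path costs at most $4|G|$. A request that creates a detached link $H$ costs at most $4|H|$. The links handed over are non-overlapping, so these requests cost at most $4|G|$ in total.

Now let $x$ be a request for which neither new link is detached. It costs at most $h(x)$, where $h=d(\cdot,C')$. We have
\[ h(x)<24\bigl(f(v)-f(x)\bigr)\quad\text{and}\quad h(x)\le h(u)+d(u,x)<28\bigl(f(x)-f(u)\bigr). \]
Hence $h(x)\le28|f(x)-f(y)|$ whenever $y$ is $a$ or an earlier request. For such $y$ we also have $h(y)\le h(x)+d(x,y)\le32|f(x)-f(y)|$. List $a$ and the requests of this kind by increasing $f$. Whichever of two neighbors in the list arrived first, the upper one costs at most $32$ times their difference in $f$. These requests cost at most $32|G|$ in total, which proves the claim.

Let $C$ be the chain formed by $a$, $b$ and all requests. Once $C'$ is fixed, the links handed over and the inputs of their calls are fixed. These links form a family admissible in the definition of $M(C,C')$. By induction on the width and~\eqref{eq:minimax}, the expected cost is at most $40|G|+40\E M(C,C')\le40L(G)$.
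\end{proof}

\section{Splitting Arbitrary Requests into Chains}\label{sec:threads}

Fix a root $o$ and a sequence of requests with optimal cost $\OPT$. We may assume that the requests are distinct and differ from $o$. We describe a deterministic online rule that makes each request either a \emph{leader} or a member of a \emph{thread}. Each leader $z$ owns two threads, initially empty, and each of them is totally ordered by $\prec_z$.

\trueparagraph{Generations.} For a request $x$, let $r_x$ be its distance to the set consisting of $o$ and the earlier requests. Its \emph{zone} is $Z(x)=B(x,r_x/10)$. If $Z(x)$ meets no zone of an earlier leader, then $x$ has generation $1$. Otherwise, among the earlier leaders whose zones meet $Z(x)$, choose one of largest generation $j$ as the \emph{parent} of $x$, and give $x$ generation $j+1$.

\trueparagraph{Threads.} Let $\eta=10^{-5}$. For a leader $z$ put $\rho_z=\eta r_z/100$. The \emph{ring} of $z$ is the set $\{p:\rho_z/4\le d(z,p)\le\rho_z/2\}$.

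Suppose a child $x$ of $z$ arrives in this ring, and let $w$ be the first child to have done so (possibly $w=x$). We \emph{offer} $x$ to the first thread of $z$ if $d(x,w)\le\rho_z/3$, and to the second thread otherwise. The thread accepts $x$ if $x$ is $\prec_z$-comparable with all its members, and \emph{rejects} it otherwise. Every request that is rejected, or is not offered to any thread, becomes a leader.

\begin{lemma}\label{lem:leaders}
$\sum_{z\text{ leader}}r_z=O(\OPT)$.
\end{lemma}

For comparison, the sum of $r_x$ over all requests is the cost of the greedy algorithm, which can exceed $\OPT$ by a logarithmic factor. We first show that the lemma completes the argument.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:depth}]
By Lemma~\ref{lem:lower} it remains to give an $O(\DD(X))$-competitive algorithm. Connect each leader $z$ at cost $r_z$.

Suppose a thread of $z$ accepts a request $x$ that lies above all its members. Let $a$ be the previous top member, or $z$ if the thread was empty, and start $\mathrm{Serve}((a,x))$ with pole $z$. Every other accepted request lies between the ends of one such link and is passed to its call.

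The links started in this way for one thread are non-overlapping, with total width at most $\rho_z/2$. The inputs of their calls do not depend on the random bits. By Lemma~\ref{lem:serve}, the expected total cost is at most
\[ \sum_{z\text{ leader}}\bigl(r_z+40\,\DD(X)\rho_z\bigr), \]
which is $O(\DD(X))\cdot\OPT$ by Lemma~\ref{lem:leaders}.
\end{proof}

The rest of the section proves Lemma~\ref{lem:leaders}. We will distinguish two kinds of leaders. Near the first kind, the requests raise a potential that never exceeds $\OPT$. Near the second kind, they lie along an almost straight curve, so the rejected ones are small in total and the leader can be charged to its own part of the optimal tree.

Let $R_j$ consist of $o$ and all requests of generation at most $j$, and let $Z^+(x)=B(x,r_x/8)$.

\begin{lemma}\label{lem:zones}
Let $z$ be a leader of generation $j$.
\begin{enumerate}
\item[(a)] $Z(z)$ is disjoint from $R_{j-1}$ and from the zones of the other leaders of generation $j$.
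\item[(b)] The zones of $z$ and of all its descendants lie in $Z^+(z)$.
\item[(c)] Every request $x\ne z$ with $d(x,z)\le r_z/20$ is a descendant of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The root and the earlier requests are at distance at least $r_z$ from $z$. A request whose zone meets the zone of an earlier leader has a larger generation than that leader. Both claims follow.

(b) A child $x$ satisfies $r_x\le d(x,z)\le(r_x+r_z)/10$, so $r_x\le d(x,z)\le r_z/9$. Since $\frac19+\frac1{72}=\frac18$, we get $Z^+(x)\subseteq Z^+(z)$. Now use induction.

(c) The request $x$ arrives after $z$ and has some generation $m>j$. Let $y_j,\dots,y_m=x$ be its line of ancestors, indexed by generation. Suppose $y_j\ne z$. By (a), $Z(y_j)$ misses $Z(z)$. Let $i>j$ be least such that $Z(y_i)$ meets $Z(z)$.

Then $y_i$ arrives after $z$: this is known if $y_i=x$, and otherwise an earlier arrival would give $z$ a generation above $i$. So $t=d(y_i,z)\ge r_{y_i}$. The zone of $y_i$ meets $Z(y_{i-1})$, which misses $Z(z)$, and thus $\frac{11}{10}t>r_z/10$. By (b), $d(x,z)\ge\frac78t>r_z/20$, a contradiction.
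\end{proof}

\subsection{Wasteful leaders}

Let $\delta$ be the least distance between distinct points of $X$, and let $\tau=\eta^2\delta/100$. A \emph{web} for a nonempty set $S\subseteq X$ is a finite family of compact convex sets, called \emph{pieces}, with two properties. Their union is connected and contains $S$, and every piece $E$ satisfies
\[ \diam E\le\eta\max\{d(E,S),\tau\}. \]
The \emph{cost} of a family of pieces is the sum of their diameters. Let $\Phi(S)$ be the infimum of the costs of webs for $S$. Unlike a tree, a web can replace a complicated junction far from $S$ by a single piece.

A web for $S$ is a web for every nonempty subset of $S$, so $\Phi$ is monotone. Cutting the optimal tree into short segments shows that $\Phi(R_j)\le\OPT$. We will often use the following fact.
\begin{quote}
$(\ast)$\quad Let $x\in S$ and $t\ge\tau$, and suppose $S\not\subseteq B(x,t)$. The pieces meeting $B(x,t)$ have diameter at most $\eta t$ each, and cost at least $t$ in total.
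\end{quote}
The second part holds because the images of these pieces under $d(x,\cdot)$ cover $[0,t]$. In every application below, the radius is at least $\tau$ and the ball avoids $o$.

For each $j\ge1$ fix a web $\cW_j$ for $R_{j+1}$ of cost at most $\Phi(R_{j+1})+2^{-j}\OPT$. For a subfamily $\cC\subseteq\cW_j$, let $\partial\cC$ be the set of points that lie both in a piece of $\cC$ and in a piece of $\cW_j\setminus\cC$. For a leader $z$ of generation $j$, let $\cA_z$ consist of the pieces of $\cW_j$ that meet $B(z,\rho_z)$. By $(\ast)$ they lie in $B(z,(1+\eta)\rho_z)$. Call $z$ \emph{wasteful} if some nonempty $\cC\subseteq\cA_z$ satisfies
\[ \cost(\cC)\ge\diam\partial\cC+\eta\rho_z . \]

\begin{lemma}\label{lem:wasteful}
$\sum_{z\text{ wasteful}}\rho_z\le3\,\OPT/\eta$.
\end{lemma}
\begin{proof}
For each wasteful leader $z$ of generation $j$, replace such a family $\cC$ in $\cW_j$ by one piece, the convex hull of $\partial\cC$. This saves at least $\eta\rho_z$. The union stays connected, since every component of the union of the remaining pieces meets $\partial\cC$.

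The replacement takes place inside $B(z,2\rho_z)\subseteq Z(z)$. By Lemma~\ref{lem:zones}(a), different replacements do not interact and $R_{j-1}$ stays covered. The new piece has diameter at most $4\rho_z=\eta r_z/25$, and its distance from $R_{j-1}$ is at least $r_z/20$. We have thus obtained a web for $R_{j-1}$.

The total saving in generation $j$ is therefore at most $\Phi(R_{j+1})-\Phi(R_{j-1})+2^{-j}\OPT$. The sum of these terms over $j$ is at most $3\,\OPT$.
\end{proof}

\subsection{The remaining leaders}

\begin{lemma}\label{lem:flat}
If a leader $z$ is not wasteful, then the requests $x$ rejected by its two threads satisfy $\sum_x r_x\le\rho_z/5$.
\end{lemma}
\begin{proof}
Let $j$ be the generation of $z$, and write $\rho=\rho_z$, $\cA=\cA_z$ and $f=d(z,\cdot)$. The children of $z$ belong to $R_{j+1}$, so $(\ast)$ applies to them in $\cW_j$.

\trueparagraph{The web is almost straight.} Since $z$ is not wasteful, $\cost(\cA)\le(2+3\eta)\rho$. Let $\cC$ be the component of the intersection graph of $\cA$ whose union contains $z$. Every point of $\partial\cC$ lies in a piece outside $\cA$, and hence outside $B(z,\rho)$.

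Choose $u,v\in\partial\cC$ at distance $\diam\partial\cC$. Let $\cP\subseteq\cC$ be a simple path in the intersection graph from a piece containing $u$ to a piece containing $v$. Let $P$ be a polygonal curve from $u$ to $v$ that has one segment in each piece of $\cP$, and let $|P|$ be its length. Then
\begin{equation}\label{eq:straight}
d(u,v)\le|P|\le\cost(\cP)\le\cost(\cC)\le d(u,v)+\eta\rho .
\end{equation}
So $z$ is joined to a piece of $\cP$ by pieces of total cost at most $\eta\rho$, and $d(z,P)\le2\eta\rho$. As both ends of $P$ lie outside $B(z,\rho)$, we get $|P|\ge(2-4\eta)\rho$ and
\begin{equation}\label{eq:slack}
\cost(\cA)-|P|\le7\eta\rho .
\end{equation}
Parametrize $P$ by arc length so that $d(z,P(0))\le2\eta\rho$. By~\eqref{eq:straight}, for all parameters $s,s'$,
\begin{equation}\label{eq:param}
|s-s'|-\eta\rho\le d(P(s),P(s'))\le|s-s'|,\qquad \bigl|f(P(s))-|s|\bigr|\le3\eta\rho .
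\end{equation}

\trueparagraph{Each thread follows one half of $P$.} Let $x$ be a child in the ring. By $(\ast)$ and~\eqref{eq:slack}, some piece of $\cP$ meets $B(x,8\eta\rho)$. So $x$ is within $9\eta\rho$ of a point $P(s_x)$, and
\[ \rho/4-12\eta\rho\le|s_x|\le\rho/2+12\eta\rho . \]
By~\eqref{eq:param}, two such children are at distance less than $\rho/3$ if their parameters have the same sign, and more than $\rho/3$ otherwise. Hence all children offered to one thread have the same sign. Fix a thread, and assume by symmetry that its sign is positive. Each of these children is at distance more than $\rho/5$ from all points $P(s)$ with $s\le0$.

\trueparagraph{Rejections force deviations.} Let $\varphi(s)=f(P(s))$ for the parameters $s\ge0$. This function is $1$-Lipschitz, and $\int(1-\varphi')\,ds\le5\eta\rho$ by~\eqref{eq:param}. Define a measure $\nu$ on the real line by
\[ \nu(I)=\int_{\varphi(s)\in I}\bigl(1-\varphi'(s)\bigr)\,ds\;+\sum_{E\in\cA\setminus\cP:\ \min f(E)\in I}\diam E . \]
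By~\eqref{eq:slack}, its total mass is at most $12\eta\rho$.

Let $x$ be rejected by the thread. Then an earlier member $x'$ satisfies $D=d(x,x')>4|f(x)-f(x')|$. Note that $r_x\le D<\rho/3$. Put $I_x=[f(x)-D,\,f(x)+D]$. We claim that
\begin{equation}\label{eq:window}
\nu(I_x)\ge D/9 .
\end{equation}
Suppose first that one of the balls $B(x,D/9)$ and $B(x',D/9)$ meets no piece of $\cP$. The pieces meeting that ball belong to $\cA\setminus\cP$. By $(\ast)$ they cost at least $D/9$, and $f$ maps them into $I_x$. This gives~\eqref{eq:window}.

Otherwise $x$ and $x'$ are within $D/8$ of points $P(s)$ and $P(s')$, in some order, with $0<s<s'$. Then $s'-s\ge3D/4$ and $|\varphi(s')-\varphi(s)|\le D/2$, and both values are within $3D/8$ of $f(x)$. If $\varphi$ stays in $I_x$ on $[s,s']$, then $\nu(I_x)\ge3D/4-D/2$. If it leaves $I_x$, then on some subinterval it stays in $I_x$ and falls by at least $5D/8$, so $\nu(I_x)\ge5D/8$. This proves~\eqref{eq:window}.

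\trueparagraph{Summing up.} Let $J$ be the union of the intervals $I_x$. Some subfamily of them covers $J$ and covers no point more than twice. By~\eqref{eq:window}, the length of $J$ is $|J|\le18\cdot2\cdot12\eta\rho=432\eta\rho$. The parameters $s\ge0$ with $\varphi(s)\in J$ therefore have measure
\[ \int_{\varphi\in J}\varphi'\,ds+\int_{\varphi\in J}(1-\varphi')\,ds\le|J|+5\eta\rho\le437\eta\rho . \]

For a rejected $x$, the pieces meeting $B(x,r_x/20)$ belong to $\cA$, lie in $Z(x)$, and cost at least $r_x/20$. The rejected requests are leaders of the same generation, so their zones are disjoint and no piece is counted twice. If a counted piece belongs to $\cP$, then its segment of $P$ has positive parameters and $\varphi\in J$ on it. By~\eqref{eq:slack}, the cost of the counted pieces exceeds the total length of their segments by at most $7\eta\rho$. Hence $\sum_xr_x/20\le444\eta\rho$ for this thread. For both threads together, $\sum_xr_x\le17760\,\eta\rho\le\rho/5$.
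\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaders}]
For a leader $z$ that is not wasteful, let
\[ U(z)=\{p:\ 0.3\rho_z<d(z,p)<0.4\rho_z\}\setminus\bigcup_xZ^+(x), \]
where $x$ ranges over the children of $z$ that are leaders.

These sets are pairwise disjoint. Indeed, suppose that $U(z)$ meets $U(z')$ and that $z'$ arrives later. Then $d(z,z')\le\rho_z+\rho_{z'}$ and $\rho_{z'}\le d(z,z')/100$, so $d(z,z')\le r_z/20$. By Lemma~\ref{lem:zones}(c), $z'$ is a descendant of $z$. By Lemma~\ref{lem:zones}(b), $U(z')\subseteq Z(z')$ lies in one of the balls removed from $U(z)$, a contradiction.

We next bound the length of the optimal tree in $U(z)$. Let $f=d(z,\cdot)$. A child $x$ has $r_x\le f(x)$, so $f$ maps $Z^+(x)$ into $[\frac78f(x),\frac98f(x)]$. If $x$ is outside the ring, this interval misses $(0.3\rho_z,0.4\rho_z)$. The children in the ring that are leaders were rejected. By Lemma~\ref{lem:flat}, the images of their balls have total length at most $\sum_xr_x/4\le\rho_z/20$.

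The path from $z$ to $o$ in the optimal tree attains every value of $f$ in $(0.3\rho_z,0.4\rho_z)$. Since $f$ is $1$-Lipschitz, this path has length at least $\rho_z/20$ inside $U(z)$. So the sum of $\rho_z$ over these leaders is at most $20\,\OPT$. Together with Lemma~\ref{lem:wasteful},
\[ \sum_{z\text{ leader}}r_z\le\frac{100}{\eta}\Bigl(\frac3\eta+20\Bigr)\OPT. \qedhere \]
\end{proof}

\section{Submodularity Gap without Diamonds}

We now prove Theorem~\ref{thm:converse}. Taking square roots of the distances destroys all diamonds.

\begin{lemma}\label{lem:snowflake}
If $d^2$ is a metric, then $\DD(X)=1$.
\end{lemma}
\begin{proof}
Fix a pole. Every link $H=(u,v)$ satisfies $f(v)^2-f(u)^2\le d(u,v)^2\le16|H|^2$, and so $2f(u)\le16|H|$. If $u$ lies on a chain in $G=(a,b)$, then $d(u,a)\le f(u)+f(a)\le2f(u)<24|H|$. Thus $H$ is not detached from any chain in $G$, and $L(G)=|G|$.
\end{proof}

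To keep the gap large, we average a proxy over isometries, as is done in~\cite{BBLM}. The isometries are supplied by the following result.

\begin{theorem}[Solecki~\cite{Sol}]
Every finite metric space $A$ is a subspace of a finite metric space $A'$ such that every isometry between two subsets of $A$ extends to an isometry of $A'$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix $k\ge1$. Let $A$ be the disjoint union of sets $V_0,\dots,V_k$ with $|V_j|=n_j=2^kk^j$. Put distinct points of $V_j$ at distance $2^j$. For $i<j$, put the points of $V_i$ at distance $2^{j-1}$ from those of $V_j$. This is a metric.

Take $A'$ from Solecki's theorem and truncate its distances at $2^k$. Add a root $o$ at distance $2^k$ from all points, and then take square roots of all distances. Call the result $X$. By Lemma~\ref{lem:snowflake} and Theorem~\ref{thm:depth}, $\CR(X)=O(1)$.

Let $g$ be monotone and submodular with $c_o\le g\le\lambda c_o$. Averaging over the isometries of $A'$ preserves these properties, so we may assume that $g$ is equal on isometric subsets of $A$. For $u\in V_{j+1}$, the set $V_j\cup\{u\}$ is equilateral. On its subsets $g$ is therefore a concave function of the cardinality, and $g(\emptyset)=0$. Hence $g(V_j\cup\{u\})-g(V_j)\le g(V_j)/n_j$. Adding the points of $V_{j+1}$ one by one gives $g(V_{j+1})\le(1+k)\,g(V_j)$. Since $c_o(V_0)\le2^{k/2}+n_0\le2n_0$, we obtain
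\[ \frac{g(V_k)}{n_k}\le\Bigl(1+\frac1k\Bigr)^k\,\frac{g(V_0)}{n_0}\le2e\lambda . \]
On the other hand, \eqref{eq:packing} gives $c_o(V_k)\ge n_k2^{k/2}/3$. Thus $\SG(X)\ge2^{k/2}/(6e)$.
\end{proof}

\section{Concluding remarks}

For Steiner Tree, the use of an online construction in~\cite{BBLM} reflects a general rule. On every finite metric, randomized online hardness is certified up to a constant by a generalized diamond, and the same diamond bounds the submodularity gap from below. Theorem~\ref{thm:converse} shows that the gap is the strictly more demanding parameter.

Our argument places the root at the bottom of the diamond it finds, which is why Theorem~\ref{thm:main} needs a proxy for every root. We do not know whether a proxy for a single root gives a comparable algorithm for that root. It would also be interesting to decide whether the analogue of Theorem~\ref{thm:main} holds for Uncapacitated Facility Location, the other problem for which~\cite{BBLM} derives a gap from an online lower bound.

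\end{document}
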